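# Weave: the search width of hybrid abductive-inductive learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hybrid abductive-inductive learners complete a background theory by searching for several missing clauses at once. The search space grows exponentially with the number of clauses searched together, here called the *width*. This paper determines the width that a given theory requires. It considers learners that see the coverage of candidate clauses only through such searches, and that define each missing predicate by a Boolean combination of the clauses returned for it. Candidate bodies do not depend on the missing predicates, each example depends on boundedly many missing atoms, and lower bounds are worst-case over candidate languages.

Suppose each missing predicate needs one clause. Then for every theory and every width, the number of searches needed to reach training error $\epsilon$ is of one of four kinds: at most logarithmic in $1/\epsilon$, polynomial in $1/\epsilon$, exponential in $1/\epsilon$, or linear in the number of candidates. The kind can be read off from the pairs and triples of literals in the minimal conflicts of the theory. An algorithm called Weave attains the first three.

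Suppose instead that predicates may need arbitrarily many clauses, the theory is definite, and examples may have either sign. Then a fixed width avoids linear cost if and only if every minimal abductive explanation has at most one atom.

## 1 Introduction

Nimble2 [Ray02] extends Progol5 [MB00] by abducing several atoms from one example and generalising them together. Ray argues that the resulting clauses cannot safely be generalised one at a time, observes that the joint search appears exponential in their number, and leaves that number as a parameter $N_a$ for the user. This raises a basic question about the abductive-inductive cycle. Given a background theory, how many clauses must be searched together, and can further turns of the cycle make up for a narrower search?

This paper answers the question for learners that use clause search as a subroutine, under the restrictions stated in the abstract. When each predicate needs one clause, a theory has three critical widths, and crossing each of them changes the growth rate of the number of searches. These widths are not determined by the size of abductive explanations. For Ray's road tax theory, logarithmically many single-clause searches suffice. For a simple recursion down a list, single-clause searches succeed, but the number needed is exponential in $1/\epsilon$. For the corresponding recursion through a graph they do no better, up to a constant factor, than enumerating every candidate.

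Section 2 defines the model and reviews earlier work. Section 3 introduces the interaction graph and states the classification. Section 4 proves its lower bounds, which need no complexity assumption. Section 5 introduces Weave and proves the upper bounds. Section 6 treats predicates that need many clauses.

## 2 Background

This section formulates theory completion and multi-clause search, and then identifies the earlier ideas on which the proofs draw.

### 2.1 Theory Completion

Fix a background theory $B$, a set $P$ of $k$ **open predicates** whose definitions are missing, and a class $\mathcal E$ of possible examples. Each example $e$ has a finite **scope**, a set of ground open atoms whose truth values determine its outcome. It also has a non-empty set $R_e$ of **acceptable** valuations of its scope.

In the principal case $B$ is definite and $e$ is a definite clause marked positive or negative. The standard transformation [Ray02] §3.2 Skolemises $e$ and adds its body to $B$, giving a theory $B'$ and a ground goal $e'$. A set $\Delta$ of open atoms is an **explanation** if $B'\wedge\Delta\models e'$. A valuation is acceptable for a positive example when its true atoms form an explanation, and for a negative example when they do not. Sections 3 to 5 use only the sets $R_e$, so they apply equally to theories with negation or integrity constraints.

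Each $p\in P$ has a language $\mathcal L_p$ of at most $N$ **candidates**. These are clauses with head $p$ whose bodies do not depend on open predicates. Recursion through open predicates may still occur in $B$.

**Definition (Training Set).** A **case** is an example together with a table recording which candidates derive each atom of its scope. A **training set** is a list of $m$ cases. It is **solvable** if some **target**, consisting of one candidate for each open predicate, gives an acceptable valuation in every case.

Tables are unrestricted. Any table is realised by candidates $p(X)\leftarrow body_c(X)$, with fresh predicates $body_c$ whose facts accompany the example.

A non-empty set of open predicates is **idle** if its members can be assigned constant truth values whose substitution turns every acceptable valuation into an acceptable one. Such predicates need no search, and can be deleted by projecting each $R_e$. It is assumed until Section 6 that *no idle set remains*.

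### 2.2 Multi-Clause Search

The learner knows the languages, the scopes and the sets $R_e$, and may perform any abductive computation with them. It reaches the tables through searches. The **column** of a candidate is the list of its truth values throughout the training set.

**Definition (Search).** A **search of width $r$** names at most $r$ open predicates, with repetitions allowed. It also specifies an arbitrary strict total order on the conceivable tuples of candidates and columns for them. It returns the best tuple that actually occurs, together with its columns.

The order may depend on the examples, on earlier answers and on the syntax of clauses. It can therefore express coverage, compression, integrity, and the requirement that a clause derive an abduced atom. Resource bounds aside, Progol makes searches of width 1, and Nimble2 makes searches of width $N_a$.

**Definition (Hypothesis).** A **hypothesis** defines each open predicate $p$ as a Boolean function of the candidates for $p$ that searches have returned. Its **error** is the fraction of cases in which it gives an unacceptable valuation.

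An ordinary set of clauses is a disjunction. Any monotone function can be written as a definite program with invented predicates. The upper bounds below use only monotone functions, while the lower bounds allow all functions.

**Notation ($Q_r$).** $Q_r(\epsilon,N,s)$ is the least $q$ such that some randomised learner, making at most $q$ searches of width $r$, achieves error at most $\epsilon$ with probability at least $2/3$. It must do so on every solvable training set with languages of size at most $N$ and scopes of size at most $s$. Throughout, $s\ge2$ and $0<\epsilon<1$.

**Remark.** Always $Q_r\le kN$, since a search can request a candidate by name. As $N$ is typically exponential in clause length, the bounds of interest are those independent of $N$. Lower bounds on $Q_r$ count searches, not running time. They do not cover a learner that reads the tables directly, or that defines one predicate from the candidates of another.

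### 2.3 Theoretical Foundations

Completeness results for inverse entailment [Mug95, Yam97, RBR03, Ino04] describe which hypotheses a method can reach. They do not say how wide a search is needed to find one that fits all the examples. Interference between separately learned clauses is a long-standing concern of multiple predicate learning [DLD93, KLR98, Mal03]. Recent systems translate non-observational tasks by abduction [LRBB21], or join separately found rules [HNM+24]. Sabato and Tishby [ST12] use boosting to reduce multi-instance prediction to supervised learning, and [WTR23, HL25] study when hidden concepts are statistically identifiable. None of this work determines the width required by a given theory.

Several tools below are borrowed.

- The graph is a predicate-level form of Lewis's test for renamable Horn formulae [Lew78], and its components are ordered as in [APT79].
- The geometric thresholds of Section 5.3 follow Zwick's rounding of almost satisfiable Horn formulae [Zwi98]. The doubling in Section 4.3 follows the gap instance of Guruswami and Zhou [GZ12].
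- Reweighting is the multiplicative weights method [FS97].
- Lemma 4.1 is a leave-one-out argument in the style of [GW01], and Lemma 4.2 resamples in the style of [ES81].

The closest classification is that of robust satisfiability for Boolean constraints [DK13]. It concerns explicit constraint instances, with no candidate languages and no width. Its boundaries are also different: 2-SAT is robustly satisfiable, whereas binary constraints can produce the worst behaviour found here.

## 3 The Interaction Graph

This section extracts three widths from the conflicts of a theory, states the main theorem, and establishes an ordering property used in its proof.

### 3.1 Nogoods, Arcs and Forks

A **literal** $\lambda$ is an open atom or its negation, and $\overline\lambda$ is its complement. Its **sign** is $p^+$ or $p^-$, according to its predicate and polarity.

A **nogood** of $e$ is a minimal set of literals, on distinct atoms, that hold together in no acceptable valuation. A valuation is acceptable exactly when it contains no nogood. For definite $B$, the nogoods of a negative example are its minimal explanations. Those of a positive example are the minimal sets of negated atoms that block every proof.

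**Definition (Interaction Graph).** The vertices are the $2k$ signs. There is an **arc** $u\to v$ if a nogood of some $e\in\mathcal E$ has two distinct literals with signs $u,\overline v$. There is a **fork** $u\to v\,|\,v'$ if some nogood has three distinct literals with signs $u,\overline v,\overline{v'}$.

A **component** is a strongly connected component under the arcs. An arc $u\to v$ gives an arc $\overline v\to\overline u$, so if $S$ is a component then so is $\overline S$. The predicates occurring in $S$ form a **block**. The blocks partition $P$.

**Definition (Widths).** Let $K$ be a block.

1. $K$ is a **knot** if its components $S$ and $\overline S$ coincide.
2. A **spur** of $K$ is a vertex $v'$ occurring in a fork $u\to v\,|\,v'$ with $u$ and $v$ in the same component of $K$.
3. $K$ is **branching** if it has a spur whose predicate lies in $K$.
4. $D_K$ is the set of vertices reachable from spurs of $K$, including the spurs. The **shadow** $K^*$ consists of $K$ and the predicates occurring in $D_K$.

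Let $w_{kn}$ be the largest size of a knot, $w_{br}$ the largest size of a knot or branching block, and $w_{sh}$ the largest size of a shadow. An empty maximum is 1. Thus $w_{kn}\le w_{br}\le w_{sh}$.

### 3.2 The Classification

**Theorem 3.1 (Search Width).** *Let $\mathcal E$ have no idle set. For all $s$, $N$ and $\epsilon$:*

$$
\begin{array}{lll}
r\ge w_{sh}&\Longrightarrow&Q_r\le s^{O(k)}\log(2/\epsilon)\\
r\ge w_{br}&\Longrightarrow&Q_r\le (s/\epsilon)^{O(k)}\\
r\ge w_{kn}&\Longrightarrow&Q_r\le s^{O(ks/\epsilon)}
\end{array}
$$

*Conversely, there is $c>0$, depending only on $\mathcal E$ and $r$, such that whenever $s$, $N$ and $1/\epsilon$ are at least $1/c$:*

$$
\begin{array}{lll}
r<w_{sh}&\Longrightarrow&Q_r\ge c\min(N,\epsilon^{-1/2})\\
r<w_{br}&\Longrightarrow&Q_r\ge c\min(N,2^{c/\epsilon})\\
r<w_{kn}&\Longrightarrow&Q_r\ge cN
\end{array}
$$

For fixed large $s$, small $\epsilon$ and unrestricted $N$, this gives the following table.

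| Width | Number of searches |
|---|---|
| $w_{sh}\le r$ | $O(\log(1/\epsilon))$ |
| $w_{br}\le r<w_{sh}$ | $(1/\epsilon)^{\Theta(1)}$ |
| $w_{kn}\le r<w_{br}$ | $2^{\Theta(1/\epsilon)}$ |
| $r<w_{kn}$ | $\Theta(N)$ |

The next four theories, with examples of either sign, realise the four rows at $r=1$. Widths are listed as $(w_{kn},w_{br},w_{sh})$.

**Example 3.2 (Road Tax).** Following [Ray02] §4.2, take $roadTax(X)\leftarrow hasMOT(X),isInsured(X)$ with both body predicates open. Every arc runs from a positive sign to a negative one, and there are no forks. The widths are $(1,1,1)$. So the two predicates can be searched separately, provided that the results of several searches may be combined.

**Example 3.3 (Both and Either).** Let $p$ and $p'$ be open in

$$both(X,Y)\leftarrow p(X),p'(Y).\qquad either(X,Y)\leftarrow p(X).\qquad either(X,Y)\leftarrow p'(Y).$$

The components are $\{p^+,p'^-\}$ and its complement, and there are no forks. The widths are $(1,1,2)$.

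**Example 3.4 (Lists).** Let $stop$ and $go$ be open in

$$ok([X|T])\leftarrow stop(X).\qquad ok([X|T])\leftarrow go(X),ok(T).$$

A minimal explanation has one $stop$ atom and any number of $go$ atoms. A nogood of a positive example has any number of negated $stop$ atoms and at most one negated $go$ atom. Hence $\{stop^+,go^-\}$ is a component that no arc leaves. It contains the fork $stop^+\to go^-\,|\,go^-$, and the widths are $(1,2,2)$.

**Example 3.5 (Graphs).** Let each example supply finitely many $link$ facts for

$$ok(X)\leftarrow stop(X).\qquad ok(X)\leftarrow link(X,Y),go(X,Y),ok(Y).$$

Blocking every proof can now require two negated $go$ atoms. This adds the arc $go^-\to go^+$ and makes $\{stop,go\}$ a knot. The widths are $(2,2,2)$.

### 3.3 Levels

Number the components consecutively so that arcs never decrease the number, and let $pos(u)$ be the number of the component of $u$. The **level** of a sign $u$, and of any literal with that sign, is

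$$h(u)=pos(u)-pos(\overline u).$$

Then $h(\overline u)=-h(u)$ and $|h(u)|<2k$. Moreover $h$ is constant on components, and is zero exactly on knots. The level of a block is the common value of $|h|$ on its signs.

**Lemma 3.6 (Levels).**

1. *Levels strictly increase along arcs between different components.*
2. *Let a nogood contain a literal $\lambda$ of level $j\ge0$ in block $K$. For every other literal $\mu$ of the nogood in $K$, the sign of $\overline\mu$ lies in the component of $\lambda$. Every literal of the nogood outside $K$ has level below $-j$.*
3. *If $K$ is branching, its component of non-negative level contains all three vertices of some fork, and is contained in $D_K$.*

*Proof.* An arc $u\to v$ between different components gives $pos(u)<pos(v)$ and $pos(\overline v)<pos(\overline u)$. This proves 1.

For 2, there is an arc from the sign of $\lambda$ to that of $\overline\mu$. So $h(\overline\mu)\ge j$, with equality exactly when the two share a component. Equality is forced inside $K$ and impossible outside it.

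For 3, a fork $u\to v\,|\,v'$ gives a fork $\overline v\to\overline u\,|\,v'$. The fork witnessing a spur can therefore be taken with $u,v$ in either component of $K$. Choose the component of non-negative level. By 2, a spur whose predicate is in $K$ lies in this component, and so reaches all of it. ∎

## 4 Incompleteness of Narrow Search

This section proves the lower bounds of Theorem 3.1. The target is first hidden among decoys that no narrow search can distinguish from it. It is then shown that no combination of a few decoys can do the work of the target.

### 4.1 Decoys

For later use in Section 6, give each open predicate one or more **slots**, one for each of its target clauses. A **filling** of an example assigns a truth value to every pair consisting of an atom in its scope and a slot of that atom's predicate. It is acceptable if taking the disjunction over slots gives an acceptable valuation. Until Section 6 there is one slot per predicate, and a filling is just a valuation.

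A **test** is an example with a probability distribution on its acceptable fillings. A **scheme** is a probability distribution on finitely many tests. Let $\mathcal U$ be a family of sets of slots such that any set of at most $r$ slots lies within some member.

Languages and random cases are built from a scheme as follows.

- There is one **target row**, with a candidate for every slot.
- For each $U\in\mathcal U$ there are $n$ **decoy rows** of type $U$, each with a candidate for every slot in $U$.
- The names in each language are assigned to its candidates by an independent uniformly random bijection.
- To generate a case, draw a test. Every row then independently draws a filling from that test, and its candidates take their values from this filling.

Every resulting training set is solved by the target row. For a set $I$ of decoy rows, an **$I$-hypothesis** is one that uses only candidates from $I$. Its **risk** is its probability of failing on a random case.

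**Lemma 4.1 (Decoys).** *Let $q\ge1$ and $n=4rq|\mathcal U|$, so that the languages have size $O(q)$. Run a learner making at most $q$ searches of width $r$ on $m$ independent cases.*

1. *The probability that any target candidate is returned is at most $1/4$.*
2. *Suppose every $I$-hypothesis with $|I|\le rq$ has risk above $2\epsilon$. Then for large $m$ the learner has error above $\epsilon$ with probability at least $1/2$.*

*Proof.* Fix the learner's coins and the sequence of tests. For $U\in\mathcal U$, consider a modified run in which searches are not offered the target's candidates outside $U$. In this run the target row and the $n$ decoys of type $U$ are exchangeable: permuting their names and columns on $U$ preserves both the distribution and everything the learner sees. At most $rq$ rows contribute to the answers. So the target contributes with probability at most $rq/(n+1)$.

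Now take the first answer of the real run that contains a target candidate. Its slots lie within some $U$. Withholding candidates that occur in no winning tuple does not change the winners, so the modified run for $U$ agrees with the real run up to and including this answer. Summing over $U$ proves 1.

Cases range over a finite set. For large $m$, with probability at least $3/4$, their empirical distribution is within total variation distance $\epsilon$ of the true one. Every hypothesis then has error at least its risk minus $\epsilon$. Together with 1, this proves 2. ∎

### 4.2 Tests

Choose a set $W$ of $r+1$ open predicates, and put $\mathcal U=\{P\setminus\{p\}:p\in W\}$. Each decoy thus **lacks** exactly one predicate of $W$. An $I$-hypothesis is a family of functions $g_p:\{0,1\}^I\to\{0,1\}$ in which $g_p$ ignores the rows lacking $p$. Call it **unanimous** if every $g_p$ sends the all-zero vector to 0 and the all-one vector to 1.

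**Anchor tests.** Consider a family $f$ of maps $f_p:\{0,1\}\to\{0,1\}$, acting on valuations atom by atom. If $f$ turns some acceptable valuation $z$ of some example into an unacceptable one, choose one such $z$ and form the test that always draws $z$. There are at most $4^k$ anchors. There is at least one, since $P$ is not idle.

If $g$ passes all the anchors, then the family $f_p(b)=g_p(b,\dots,b)$ preserves every $R_e$. So does $f\circ f$, whose members are identities or constants. As no set is idle, they are all identities. Hence $f$ is an involution preserving both $R_e$ and its complement. Replacing $g$ by $f\circ g$ makes it unanimous without changing where it fails.

Each scheme below spreads half its weight uniformly over the anchors, and half uniformly over a list $\Lambda$ of further tests. Suppose that for every unanimous $I$-hypothesis the failure probabilities over $\Lambda$ sum to at least $\gamma$. Then every $I$-hypothesis has

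$$\text{risk}\ \ge\ \tfrac12\min\bigl(4^{-k},\ \gamma/|\Lambda|\bigr).\tag{1}$$

From now on let $g$ be unanimous. For $X\subseteq I$, write $G_u(X)$ for the truth value that $g$ gives to a literal of sign $u$ which holds in the fillings of exactly the rows $X$. Then

$$G_u(\emptyset)=0,\qquad G_u(I)=1,\qquad G_{\overline u}(X)=1-G_u(I\setminus X),$$

and $G_u$ ignores the rows lacking the predicate of $u$.

For a nogood $C$ and $\lambda\in C$, minimality gives an acceptable valuation $z_\lambda$ that falsifies $\lambda$ and satisfies the rest of $C$. Fix one witnessing nogood for each arc and each fork.

**Arc tests.** Let $\lambda,\mu\in C$ witness $u\to v$. The test of **bias** $t$ draws $z_\mu$ with probability $t$, and $z_\lambda$ otherwise. Let $X$ be the set of rows that draw $z_\mu$. Both $\lambda$ and $\overline\mu$ hold exactly on $X$, and the other literals of $C$ hold in every row. So the hypothesis fails whenever

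$$G_u(X)=1\quad\text{and}\quad G_v(X)=0.\tag{2}$$

**Fork tests.** Let $\lambda,\mu,\nu\in C$ witness $u\to v\,|\,v'$. The test of bias $(t,t')$ draws $z_\mu$ with probability $t$, $z_\nu$ with probability $t'$, and $z_\lambda$ otherwise. Let $X$ and $Y$ be the sets of rows that draw $z_\mu$ and $z_\nu$. The hypothesis fails whenever

$$G_u(X\cup Y)=1\quad\text{and}\quad G_v(X)=G_{v'}(Y)=0.\tag{3}$$

All these tests use a fixed finite set of examples, so their scopes are bounded by a constant.

**Lemma 4.2 (Agreement).** *Let $S$ be a component whose block contains $W$, and let $u\in S$. Let $A(t)$ be the sum of the failure probabilities of the arc tests of bias $t$ within $S$. Let $X$ contain each row independently with probability $t$, and put $\varphi(t)=\Pr[G_u(X)=1]$. Then the values $G_v(X)$ for $v\in S$ all agree, except with probability at most $A(t)$, and*

$$\min\bigl(\varphi(t),1-\varphi(t)\bigr)\le(r+2)A(t).$$

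*Proof.* If the values do not all agree, strong connectivity gives an arc within $S$ satisfying (2). This proves the first claim.

Now resample $X$ one type of row at a time. This gives $r+2$ sets, each distributed as $X$, of which the last, $X'$, is independent of the first. Except with probability $(r+2)A(t)$, the values agree on each of these sets. The step that resamples the rows lacking $p$ does not change $G_v$ for a vertex $v\in S$ with predicate $p$. So in that event no step changes the common value. Hence

$$2\varphi(t)(1-\varphi(t))=\Pr[G_u(X)\ne G_u(X')]\le(r+2)A(t).$$

The left side is at least the stated minimum. ∎

### 4.3 Knots, Branching Blocks and Shadows

**Theorem 4.3 (Risk of Decoys).** *There is $c_0>0$, depending only on $\mathcal E$ and $r$, with the following property. For every integer $L\ge1$, in each of the situations below, $W$ and a scheme can be chosen to give the stated bound.*

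1. *If $r<w_{kn}$, every $I$-hypothesis has risk at least $c_0$.*
2. *If $r<w_{br}$, every $I$-hypothesis with $|I|<2^{L-1}$ has risk at least $c_0/L$.*
3. *If $r<w_{sh}$, every $I$-hypothesis with $|I|^2\le L$ has risk at least $c_0/L$.*

*Proof.* By (1) it suffices to treat unanimous hypotheses, and to obtain a constant $\gamma>0$ from a list of $O(1)$ tests in part 1, or $O(L)$ tests in parts 2 and 3.

**Knots.** Choose $W$ inside a knot of size above $r$, with component $S$, and let $u\in S$. List the arc tests of bias $1/2$ within $S$, and write $A=A(1/2)$ and $\varphi=\varphi(1/2)$.

Since $X$ and $I\setminus X$ have the same distribution, $\Pr[G_{\overline u}(X)=1]=1-\varphi$. As $\overline u\in S$, Lemma 4.2 gives $|2\varphi-1|\le A$. Its second claim then gives $(1-A)/2\le(r+2)A$. Thus $A\ge1/(2r+5)$.

**Branching blocks.** If some knot has size above $r$, part 1 applies. Otherwise choose $W$ inside a branching block of size above $r$. By Lemma 3.6, one of its components $S$ contains a fork $u\to v\,|\,v'$.

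Put $t_i=2^{-i}$. For $1\le i\le L$, list the arc tests of bias $t_i$ within $S$, and the test of this fork with bias $(t_i,t_i)$. Let $b_i$ be the failure probability of the latter. In it $X\cup Y$ has bias $t_{i-1}$, so (3) and Lemma 4.2 give

$$\varphi(t_{i-1})\le b_i+2\varphi(t_i)+2A(t_i).$$

By unanimity, $\varphi(t_0)=1$ and $\varphi(t_L)\le|I|2^{-L}<1/2$. Choose $i$ with $\varphi(t_{i-1})\ge1/2>\varphi(t_i)$. Lemma 4.2 gives $\varphi(t_i)\le(r+2)A(t_i)$. Hence $1/2\le b_i+(2r+6)A(t_i)$, and $b_i+A(t_i)\ge1/(4r+12)$.

**Shadows.** Choose $W$ inside a shadow $K^*$ of size above $r$, and let $S$ be a component of $K$. For each $1\le i\le L$, list all arc tests of bias $i/L$, all arc tests of bias $1/L$, and all fork tests of bias $((i-1)/L,\,1/L)$. Repetitions are kept.

Give each row of $I$ an independent uniform time in $\{1,\dots,L\}$. Let $X_i$ contain the rows with time at most $i$, and $Y_i$ those with time $i$. Then $X_i$, $Y_i$ and $(X_{i-1},Y_i)$ have the distributions that arise in the three kinds of listed test. With probability at least $1/2$ all the times are distinct. It suffices to show that one of the corresponding events (2) or (3) then occurs, for this gives $\gamma=1/2$.

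Suppose that none occurs. Then for each $i$ the value $G_u(X_i)$ is the same for all $u\in S$. It is 0 at $i=0$ and 1 at $i=L$, so it changes from 0 to 1 at some step $i$. The set $Y_i$ is then a single row, which lacks some $p\in W$.

If $p\in K$, some vertex of $S$ ignores this row, which is a contradiction. Otherwise there is a fork $u\to v\,|\,v'$, and a path from $v'$ to a vertex $v''$ with predicate $p$. As in the proof of Lemma 3.6, the fork can be taken with $u,v\in S$. Since $G_u(X_i)=1$ and $G_v(X_{i-1})=0$, avoiding (3) forces $G_{v'}(Y_i)=1$. Avoiding (2) along the path then forces $G_{v''}(Y_i)=1$. But $v''$ ignores the only row of $Y_i$, so $G_{v''}(Y_i)=G_{v''}(\emptyset)=0$. ∎

*Proof of the lower bounds in Theorem 3.1.* For small $\epsilon$ take $L=\lfloor c_0/(3\epsilon)\rfloor$, so that each bound in Theorem 4.3 exceeds $2\epsilon$. Suppose that $rq$ meets the relevant condition on $|I|$, and that languages of the size $O(q)$ used in Lemma 4.1 fit within $N$. By that lemma, any learner making $q$ searches fails with probability at least $1/2$ on a random solvable training set, and therefore on some fixed one. The three conditions on $|I|$ give the three bounds. ∎

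## 5 Weave

This section proves the upper bounds of Theorem 3.1. Weave turns the nogoods of each case into weighted checks. It then alternates narrow searches with reweighting, and finally combines the returned candidates according to their levels.

### 5.1 The Learning Cycle

A **selection** $z$ consists of one candidate for each open predicate. A **check** $\psi$ on a case is a function of the valuation that $z$ gives it. A check takes values in $[0,s+1]$, and is at least 1 on acceptable valuations.

Suppose each case has at most $V$ checks, and let $0<\delta<1$. Give every check weight 1. In each round $t=1,\dots,T$, find a selection $z^t$ whose weighted sum of checks is at least that of the target. Then multiply the weight of each check $\psi$ by $\exp(\eta(1-\psi(z^t)))$, where $\eta=\delta/(2s^2)$.

Call a case **settled** if each of its checks has mean at least $1-\delta$ over the rounds.

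**Lemma 5.1 (Reweighting).** *If $T\ge4s^2\delta^{-2}\ln(2V/\epsilon)$, then at most $\epsilon m/2$ cases are unsettled.*

*Proof.* Put $x=1-\psi(z^t)$. Then $|x|\le s$, so $e^{\eta x}\le1+\eta x+\eta^2s^2$. The weighted sum of the numbers $x$ is at most 0. Hence the final total weight is at most $mVe^{T\eta^2s^2}$. A check with mean below $1-\delta$ has final weight above $e^{T\eta\delta}$. There are therefore at most $mVe^{-T\delta^2/(4s^2)}\le\epsilon m/2$ such checks. ∎

Both versions of Weave use, for every nogood $C$, the check $\psi_C$ that counts the false literals of $C$. This is a sum of terms each involving one predicate.

Let $F(\lambda)$ be the fraction of rounds in which $\lambda$ holds under $z^t$. In a settled case, for every nogood $C$ and every $\lambda\in C$,

$$\sum_{\mu\in C}F(\overline\mu)\ge1-\delta,\qquad\text{or equivalently}\qquad F(\lambda)\le\delta+\sum_{\mu\in C\setminus\{\lambda\}}F(\overline\mu).\tag{4}$$

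Outside the knots, a hypothesis will be specified by saying when each literal of positive level is true. This determines the complementary literal too.

### 5.2 Weave1

Assume $r\ge w_{sh}$. A tuple of candidates for some of the open predicates is **admissible** if, in every case, the partial valuation it gives extends to an acceptable one. Put $\theta_j=(4s)^{-j}/2$ and $\delta=\theta_{2k}$. Take the least odd $T$ allowed by Lemma 5.1 with $V=3^s$.

**Algorithm 5.2 (Weave1).**

```
0. input        given the training set and ε
1. abduction    form the check ψ_C for each nogood C of each case
2. cycle        for t = 1,...,T
3. induction        for each block K
                        search K* for an admissible tuple z(K,t) maximising
                        the weighted terms that belong to predicates of K
                    let z^t take its candidates for each K from z(K,t)
4. reweight         update the weights as in section 5.1
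5. hypothesis   on a branching knot, copy z^1
                on any other knot, take the majority of z^1,...,z^T
                make a literal λ of level j > 0 true exactly when
                    F(λ) ≥ θ_j or λ is flagged
6. output       return the hypothesis
```

Here a literal of positive level is **flagged** if, for some $K$ and $t$, its sign lies in $D_K$ and it holds under $z(K,t)$.

The restriction of the target to any shadow is admissible. So $z^t$ scores at least as well as the target, as Section 5.1 requires. Each predicate is defined by a monotone function of its returned candidates.

**Theorem 5.3 (Correctness of Weave1).** *If $r\ge w_{sh}$, Weave1 is correct on every settled case. It makes $s^{O(k)}\log(2/\epsilon)$ searches of width $r$.*

*Proof.* There are at most $kT$ searches. Suppose that in a settled case the hypothesis makes every literal of a nogood $C$ true.

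If $\mu\in C$ has level $-i<0$, then $\overline\mu$ is unflagged and $F(\overline\mu)<\theta_i$. Since $s\theta_1<1-\delta$, inequality (4) shows that some $\lambda\in C$ has level $j\ge0$. Let $K$ be its block.

The following observation is used twice. If the sign of $\lambda$ lies in some $D_{K'}$, then so does the sign of $\overline\mu$ for every other $\mu\in C$. So $C$ lies within the shadow of $K'$. By admissibility, whenever $\lambda$ holds under $z(K',t)$, so does some such $\overline\mu$.

Suppose $j>0$. Then every such $\overline\mu$ has positive level and is unflagged, so by the observation $\lambda$ is unflagged. Hence $F(\lambda)\ge\theta_j$. Moreover $K$ is not branching. For otherwise Lemma 3.6 would put the sign of $\lambda$ in $D_K$, and $F(\lambda)>0$ would flag it.

Suppose $j=0$ and $K$ is branching. Then $\lambda$ holds under $z(K,1)$, and by the observation so does some $\overline\mu$. This literal is copied if it lies in $K$, and flagged otherwise. Either way it is true, which is a contradiction.

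In all remaining cases, then, $K$ is not branching and $F(\lambda)\ge\theta_j$. If $\lambda$ were the only literal of $C$ in $K$, Lemma 3.6 and (4) would give $F(\lambda)\le\delta+s\theta_{j+1}<\theta_j$. So there is a second literal $\mu$ in $K$, and the sign of $\overline\mu$ is in the component of $\lambda$.

For any further literal $\nu\in C$, the sign of $\overline\nu$ is a spur of $K$. It lies outside $K$ and has positive level. As $\overline\nu$ is unflagged, $\nu$ holds under every $z(K,t)$. Thus $C$ lies within $K^*$, and admissibility makes $\overline\mu$ hold in every round in which $\lambda$ does.

Therefore $F(\overline\mu)\ge F(\lambda)$, and the hypothesis makes $\overline\mu$ true, by threshold or by majority. This contradicts the truth of $\mu$. ∎

The ILP task of [Ray02] §2.1 asks for a short hypothesis that explains *all* the examples. The shadow width marks where polylogarithmic cost becomes possible for this task.

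**Corollary 5.4 (Description Length).** *Fix $\mathcal E$, $r$ and a sufficiently large $s$, and leave $N$ unrestricted. Consider learners that explain every solvable training set of $m\ge2$ cases without error, with probability at least $2/3$.*

1. *If $r\ge w_{sh}$, then $O(\log m)$ searches and a monotone hypothesis of $O(\log^2m)$ binary gates suffice.*
2. *If $r<w_{sh}$, a learner using at most $q$ searches and $q$ binary gates needs $q=\Omega((m/\log m)^{1/3})$.*

*Proof.* For 1, run Weave1 with $\epsilon=1/m$. A threshold of $T$ inputs has a monotone circuit of size $O(T^2)$.

For 2, use part 3 of Theorem 4.3 with $L=(rq)^2$. There are $2^{O(q\log 2q)}$ hypotheses of $q$ gates over the $O(q)$ candidates. Each one that uses at most $rq$ rows, all decoys, has risk $\Omega(q^{-2})$. If $m$ exceeds a large constant times $q^3\log2q$, a union bound shows that with probability at least $3/4$ none of these is error-free. By part 1 of Lemma 4.1, the learner then fails with probability at least $1/2$. ∎

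### 5.3 Weave2

Assume only that $r\ge w_{kn}$. Call a block **small** if it has at most $r$ predicates, and **large** otherwise. All knots are small.

Weave2 uses further checks. Let $K$ be a small block, and let $\rho$ be a set of literals on distinct atoms of the scope outside $K$. Say that $z$ **fits** $(K,\rho)$ if its values on $K$, together with $\rho$, extend to an acceptable valuation. Define

$$\psi_{K,\rho}(z)=[\,z\text{ fits }(K,\rho)\,]+\#\{\mu\in\rho:\mu\text{ is false under }z\}.$$

This is at least 1 on acceptable valuations. With the $\psi_C$, there are at most $V=(k+1)3^s$ checks per case.

The weighted sum of checks splits into one term for each small block and one for each remaining predicate. It can therefore be maximised by at most $k$ searches of width $r$.

Put $M=\lceil6s/\epsilon\rceil$, and define $d$ and $\tau_0<\dots<\tau_M=1$ by

$$
\begin{array}{lll}
d=1,&\tau_i=i/M&\text{if }r\ge w_{br},\\
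d=s,&\tau_i=(2s)^{i-M}&\text{otherwise.}
\end{array}
$$

In both cases $\tau_i-d\tau_{i-1}\ge\tau_1/2$ for $1\le i\le M$. Put $\kappa=\tau_1/(4sM^2)$ and $\delta=\kappa^{2k}$, and take the least $T$ allowed by Lemma 5.1.

**Algorithm 5.5 (Weave2).**

```
0. input        given the training set and ε
1. abduction    form the checks ψ_C and ψ_{K,ρ} of each case
2. cycle        for t = 1,...,T
3. induction        find z^t maximising the weighted sum of checks
4. reweight         update the weights as in section 5.1
5. draw         independently and uniformly, draw
                    one round for each knot
                    M/κ^j rounds for each small block of level j > 0
                    one index i from 1,...,M
6. hypothesis   on a knot, copy its drawn round
                make a literal λ of level j > 0 true exactly when
                    it holds in a round drawn for its block  (small block)
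                    F(λ) ≥ τ_i κ^j                           (large block)
7. output       return a hypothesis of least error over all draws
```

The hypothesis is again monotone. Step 7 needs no search, since the columns are already known.

**Theorem 5.6 (Correctness of Weave2).** *If $r\ge w_{kn}$, Weave2 has error at most $\epsilon$. It makes $(s/\epsilon)^{O(k)}$ searches of width $r$ if $r\ge w_{br}$, and $s^{O(ks/\epsilon)}$ otherwise.*

*Proof.* There are at most $kT$ searches, and $1/\kappa$ is $4sM^3$ or $4sM^2(2s)^{M-1}$ respectively. This gives the counts.

By Lemma 5.1 it remains to show that a random draw fails on a given settled case with probability at most $\epsilon/2$. For that case put

$$\rho_j=\{\mu: h(\mu)<-j\text{ and }F(\overline\mu)<\kappa^{j+1}\}.$$

These literals lie on distinct atoms, outside every block of level $j$. Each of the following conditions fails with probability at most $s/M$.

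**(a)** *Every literal $\lambda$ of level $j>0$ with $F(\lambda)\ge\kappa^j$ is true.* This is automatic in large blocks. In a small block such a literal is missed with probability at most $e^{-M}\le1/M$. There are at most $s$ literals of positive level.

**(b)** *No literal $\lambda$ of level $j>0$ has $F(\lambda)\in[\tau_{i-1}\kappa^j,\tau_i\kappa^j)$.* Each literal excludes at most one value of $i$.

**(c)** *For each small block $K$ of level $j$ that meets the scope, every round drawn for $K$ fits $(K,\rho_j)$.* Since the case is settled, the fraction of rounds that do not fit is at most $\delta+s\kappa^{j+1}\le2s\kappa^{j+1}$. At most $M\kappa^{-j}$ rounds are drawn. So each of the at most $s$ blocks fails with probability at most $2sM\kappa\le1/M$.

All three conditions hold except with probability $3s/M\le\epsilon/2$. Assume that they hold, and that the hypothesis makes every literal of a nogood $C$ true.

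If all the levels in $C$ were negative, (a) would give $\sum_{\mu\in C}F(\overline\mu)<s\kappa<1-\delta$, contrary to (4). So choose $\lambda\in C$ of level $j\ge0$, in block $K$. By Lemma 3.6 and (a), every literal of $C$ outside $K$ belongs to $\rho_j$.

Suppose $K$ is small. Then some drawn round satisfies all the literals of $C$ in $K$. For a knot this is the copied round. Otherwise $\lambda$ holds in some drawn round, and the other literals in $K$, being true and of negative level, hold in every drawn round. This round does not fit $(K,\rho_j)$, contrary to (c).

Suppose $K$ is large, so that $j>0$. Then $C$ has at most $d$ further literals in $K$. For if $r\ge w_{br}$ then $K$ is not branching, whereas two further literals would give a spur in $K$. By (b), each further literal $\mu$ in $K$ has $F(\overline\mu)\le\tau_{i-1}\kappa^j$. Now (4) gives

$$\tau_i\kappa^j\le F(\lambda)\le2s\kappa^{j+1}+d\tau_{i-1}\kappa^j.$$

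Hence $\tau_1/2\le2s\kappa=\tau_1/(2M^2)$, which is false. ∎

Theorems 5.3 and 5.6 complete the proof of Theorem 3.1.

**Remark.** Only searches have been counted. The number of checks may be exponential in the scope size $s$, but it does not depend on the candidate languages.

## 6 Relation to Nimble1 and Nimble2

Nimble1 abduces single atoms, and Nimble2 widens the search to exploit larger explanations. This section shows that, for definitions of unbounded length, no fixed widening enlarges the class of definite theories for which a sublinear number of searches can be guaranteed.

Call a training set **$\ell$-solvable** if it is solved by a set of clauses containing at most $\ell$ candidates for each open predicate. Searches and hypotheses are as in Section 2.2.

**Theorem 6.1 (Many Clauses).** *Let $B$ be definite, and suppose that every example whose outcome depends on the open atoms may occur with either sign.*

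1. *Suppose every minimal explanation has at most one atom. Then $\lceil k\ell\ln(1/\epsilon)\rceil$ searches of width 1 achieve error at most $\epsilon$ on every $\ell$-solvable training set.*
2. *Otherwise, for every fixed $r$ and every $\ell\ge4r^2$, achieving error at most $1/10$ with probability $2/3$ on all $\ell$-solvable training sets requires $\Omega(N)$ searches of width $r$.*

The proof uses a version of the known dual polynomial for disjunction [Spa08], derived here for completeness.

**Lemma 6.2.** *For $\ell=4r^2$ there are distributions $\pi_0$ and $\pi_1$ on $\{0,1\}^\ell$ with the same marginals on every $r$ coordinates, such that $\pi_0(\mathbf 0)\ge1/2$ and $\pi_1(\mathbf 0)=0$.*

*Proof.* Let $Z=\{0,1\}\cup\{4i^2:1\le i\le r\}$, and put $\omega_x=\prod_{y\in Z\setminus\{x\}}(y-x)^{-1}$. Since $|Z|=r+2$, Lagrange interpolation gives $\sum_x\omega_xf(x)=0$ for every polynomial $f$ of degree at most $r$. Here $\omega_0>0$ and $\omega_1<0$, and

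$$\frac{|\omega_{4i^2}|}{\omega_0}=\frac{2}{4i^2-1}\cdot\frac{(r!)^2}{(r-i)!\,(r+i)!}\le\frac2{4i^2-1}.$$

These bounds sum to less than 1. So $\omega_0$ carries at least half of the positive mass, which equals the negative mass.

Draw a Hamming weight $x$ from the normalised positive part for $\pi_0$, and from the normalised negative part for $\pi_1$. Then draw a uniform vector of that weight. The probability of any pattern on $r$ coordinates is a polynomial in $x$ of degree at most $r$, so the marginals agree. ∎

*Proof of Theorem 6.1.* Part 1 is the usual cover set argument. A set of candidates covers an example exactly when $B'$ alone does, or one of the candidates does. No target clause covers a negative example, and some target clause covers at least a fraction $1/(k\ell)$ of the outstanding positive ones. Repeatedly add the candidate that covers most outstanding positives and no negative.

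For part 2, take an example with a minimal explanation $\Delta$ containing distinct atoms $a$ and $a'$. Give each predicate $4r^2$ slots, and let $\mathcal U$ consist of all sets of $r$ slots. The scheme has two equally likely tests. In both, every slot is false on atoms outside $\Delta$, and true on atoms of $\Delta\setminus\{a,a'\}$.

- The positive test fills the slots of $a$ and $a'$ independently from $\pi_1$.
- The negative test picks one of $a,a'$ by a fair coin and fills it with zeros. It fills the other from $2\pi_0-\delta_{\mathbf 0}$, where $\delta_{\mathbf 0}$ is the point mass at zero.

The positive fillings are acceptable because $\Delta$ is an explanation, and the negative ones because it is minimal. In the negative test each of $a,a'$ has marginal $\pi_0$.

A decoy has only $r$ slots. So the value $Y$ that an $I$-hypothesis gives to $a$ has the same distribution in both tests, and likewise the value $Y'$ that it gives to $a'$. All other atoms receive fixed values. Entailment is therefore the same monotone function $f(Y,Y')$ in both tests.

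Let $\alpha$ and $\beta$ be the failure probabilities on the positive and negative tests.

- If $f$ is a constant or a projection, then $\alpha+\beta=1$.
- If $f$ is conjunction, each of $Y,Y'$ is false with probability at most $\alpha$, so $\beta\ge1-2\alpha$.
- If $f$ is disjunction, each is true with probability at most $\beta$, so $\alpha\ge1-2\beta$.

In every case the risk $(\alpha+\beta)/2$ is at least $1/4$, whatever the size of $I$. Lemma 4.1 with $\epsilon=1/10$ completes the proof. ∎

## 7 Conclusion

Nimble2 left the width of its search to the user. For learners that work through clause search in the sense of Section 2, with one missing clause per predicate, the background theory determines what each width can achieve. Knots must fit within the width for the number of searches to be independent of the candidate language. Branching blocks must also fit for that number to be polynomial in $1/\epsilon$, and shadows must fit for it to be logarithmic. Each condition is sufficient as well as necessary. For definite theories with examples of both signs and definitions of unbounded length, a fixed width gives such a guarantee exactly when single-atom abduction already finds every minimal explanation.

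The exact exponent in the polynomial case remains open. So does the full classification for a fixed number $\ell>1$ of clauses per predicate, and for candidates whose bodies call open predicates.
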